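# What Warm-start Is Worth in Bilevel Optimization: A Tight Trade-off between Memory and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of smooth bilevel optimization with a contractive lower level depends on the information kept between upper-level iterations. Suppose that a method keeps $b$ bits per lower-level coordinate. In high dimension, the optimal number of samples needed to find an $\epsilon$-stationary point is
$$\tilde\Theta\big(\epsilon^{-3/2}+4^{-b}\epsilon^{-2}\big)\qquad\text{and}\qquad \Theta\big(\epsilon^{-1}\max\{1,\tfrac12\log_2(1/\epsilon)-b\}\big)$$
for stochastic problems with expected smoothness and for deterministic problems, respectively. The lower bounds allow randomization and arbitrary use of the stored bits. They show that variance reduction cannot improve on $\epsilon^{-2}$ without warm-start, and that the logarithm in the deterministic rate without warm-start is unavoidable. The matching methods store, in effect, the least significant digits of the lower-level solution and recompute the leading ones.

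**Keywords:** bilevel optimization; warm-start; lower bounds; memory; variance reduction.

## 1 Introduction

Our subject is the bilevel problem
$$\min_{\lambda\in\mathbb R^m} f(\lambda):=\sum_{i=1}^n f_i(\lambda),\qquad f_i(\lambda):=E_i(w^i(\lambda),\lambda),\qquad w^i(\lambda)=\Phi_i(w^i(\lambda),\lambda)\in\mathbb R^d. \tag{1}$$
Here $E_i=\mathbb E[\hat E_i(\cdot,\cdot,\xi)]$, $\Phi_i=\mathbb E[\hat\Phi_i(\cdot,\cdot,\zeta)]$, and each $\Phi_i(\cdot,\lambda)$ is a contraction. The fixed-point equations form the *lower level* (LL), and the minimization is the *upper level* (UL). A point is $\epsilon$-stationary if $\|\nabla f(\lambda)\|^2\le\epsilon$. The case $n=1$ is the unconstrained problem of Grazzi, Pontil and Salzo (2023). The case $n\ge2$ describes several tasks with shared parameters.

*Warm-start.* Most bilevel methods carry an approximate LL solution from one UL iteration to the next. This is expensive when the LL variable is large. Grazzi et al. (2023) proved that their method BSGM, which carries only $\lambda$, achieves the optimal rate $O(\epsilon^{-2})$ for oracles with bounded variance.

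Their comparison with other methods leaves two gaps. Under expected smoothness, variance reduction achieves $\tilde O(\epsilon^{-3/2})$, but every such method in their Table 1 uses warm-start. For deterministic problems, warm-start achieves $O(\epsilon^{-1})$, whereas BSGM achieves $O(\epsilon^{-1}\log(1/\epsilon))$. Ordinary oracle lower bounds cannot tell whether these gaps are real, because they let the algorithm remember everything.

*Contributions.* We measure warm-start by the number $M$ of bits that survive between iterations, and put $b=M/(nd)$.

- *We prove that both gaps are real.* With $b=O(1)$, every method needs $\Omega(\epsilon^{-2})$ samples even under expected smoothness, and $\Omega(\epsilon^{-1}\log(1/\epsilon))$ calls in the deterministic case.
- *We find the whole trade-off* (Theorem 14). In the stochastic case, each additional bit per coordinate divides the complexity by four until $b\approx\frac14\log_2(1/\epsilon)$. The bounds match up to logarithmic factors in the stochastic case and up to constants in the deterministic case.
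- *We give methods that attain it.* They keep a residue of the LL solution, and need no warm-start for the linear system of implicit differentiation.
- *For two or more tasks, the lower bounds assume no loop structure.* They hold for every algorithm that has $M$ bits of memory between oracle calls.

*Notation.* Norms are Euclidean or spectral, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. Subscripts $1,2$ on $\nabla$ and $\partial$ refer to $w,\lambda$. We omit the task index when discussing one task. The constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, depend only on $n$ and on the parameters $q,L$ of Assumption A. We write $\kappa=(1-q)^{-1}$ and take $\epsilon$ smaller than a suitable constant.

*Organization.* Section 2 introduces the model and the method, and Section 3 reviews earlier work. Section 4 contains the assumptions and basic lemmas. Sections 5 and 6 prove the upper bounds, and Section 7 proves the lower bounds.

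## 2 Bilevel Methods with Bounded Memory

An oracle *call* specifies a task and two triples $(w,\lambda,v)$. The oracle draws one fresh sample $(\zeta,\xi)$ and returns $\hat\Phi$, $\nabla\hat E$ and $\partial\hat\Phi^\top v$ at both triples. This is the usual two-point oracle of variance reduction.

**Definition 1 ($M$-bit method).** An $M$-bit method runs a sequence of *sessions*. A session receives a string of $M$ bits, the number of calls made so far, and a read-only random tape independent of the problem. It makes one or more adaptive calls, with unlimited computation and scratch memory. It then writes the next string, and its scratch memory is erased. Each session must be of at least one of the following types.

- (a) Before its first call it lists some UL points. It queries each of these and no other UL point.
- (b) We have $n\ge2$, and all its calls concern the same task.

The output is computed from the last string and the tape.

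Type (a) is a UL iteration with an arbitrary inner procedure. Type (b) places no restriction on $\lambda$. When $n\ge2$, it covers every algorithm with $M$ bits of memory, by making each call a session. A method without warm-start keeps only a few UL vectors, so it has $b=O(1)$ whenever their finite-precision representations fit in $O(nd)$ bits.

Our method uses the following ingredients, analysed in Section 4.

*Rounding and colours.* Let $\mathcal N_\eta\ni0$ be a maximal $\eta$-separated subset of the relevant Euclidean space, and let $Q_\eta$ map a point to a nearest element of $\mathcal N_\eta$. Then $\|Q_\eta x-x\|\le\eta$. For $\beta\ge0$, we colour $\mathcal N_\eta\subset\mathbb R^d$ with at most $2^{\beta d}$ colours so that points of equal colour are far apart. On a one-dimensional grid, a colour would be a residue modulo $2^\beta$.

*Solving and moving.* Let $\mathcal T_{\lambda\to\lambda'}(a)$ be the unique solution $x$ of
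$$x-\Phi(x,\lambda')=a-\Phi(a,\lambda). \tag{2}$$
The routine $\mathrm{Solve}(\lambda,\eta)$ approximates $w(\lambda)$ within $\eta$, starting from zero. The routine $\mathrm{Move}(a,\lambda,\lambda',\eta)$ approximates $\mathcal T_{\lambda\to\lambda'}(a)$ within $\eta$.

*Parameters.* Let $\delta=c\sqrt\epsilon$ and $\rho=(2\kappa^2L^2)^{-1}$. Let $K=2^\nu$ be the largest power of two not exceeding $\rho/\delta$. Set
$$J=\lceil\log_2\nu\rceil,\qquad K_l=2^{\max\{\nu-2^l,\,0\}},\qquad \eta_l=8^{-l}\delta\qquad(0\le l\le J).$$
Then $K_0=K/2$, $K_J=1$, and
$$K_l\text{ divides }K_{l-1},\qquad K_{l-1}^2\le KK_l,\qquad 64^J=O(\log^6(1/\delta)). \tag{3}$$

Moving and rounding one vector at every iteration would let the rounding errors accumulate. Algorithm 1 instead maintains anchors $a_0,\dots,a_J$ at UL points $\mu_0,\dots,\mu_J$, and renews $a_l$ every $K_l$ iterations. None of the anchors is stored. They can all be reconstructed exactly from the colour of $a_J$.

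> **Algorithm 1: Residue Warm-start (RWS)**, for one task at iteration $s$
>
> **Requires:** $\lambda_s$ and, if $s\ge1$, the points $\mu_0,\dots,\mu_J=\lambda_{s-1}$ and the colour of $w_{s-1}\in\mathcal N_{\eta_J}$. Let $j$ be the least index such that $K_j$ divides $s$.
>
> 1. **Decode.** If $s\ge1$, compute $y=\mathrm{Solve}(\lambda_{s-1},2^\beta\eta_J/16)$. Let $w_{s-1}=a_J$ be the point of the stored colour nearest to $y$.
> 2. **Rewind.** If $j=0$, set $\mu_0=\lambda_s$ and $a_0=Q_{\eta_0}\mathrm{Solve}(\lambda_s,\eta_0/2)$. Otherwise, for $l=J,\dots,j$, set $a_{l-1}=Q_{\eta_{l-1}}\mathrm{Move}(a_l,\mu_l,\mu_{l-1},\eta_l/2)$.
> 3. **Advance.** For $l=\max\{j,1\},\dots,J$, set $\mu_l=\lambda_s$ and $a_l=Q_{\eta_l}\mathrm{Move}(a_{l-1},\mu_{l-1},\mu_l,\eta_l/2)$.
> 4. Set $w_s=a_J$. Store its colour and $\mu_0,\dots,\mu_J$.

Algorithm 2 combines RWS with the Neumann-series hypergradient estimator $\hat G$ of Lemma 2.

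> **Algorithm 2: Bilevel Residue Gradient Method (BRGM)**
>
> Set $\lambda_0=0$ and $S=\lceil\delta^{-2}\rceil$. For $s=0,\dots,S-1$:
>
> 1. For each task, in one session, run RWS and put $z_s=(w_s,\lambda_s)$. If $K$ divides $s$, let $u$ be the mean of $K^2$ copies of $\hat G(z_s)$. Otherwise add to the task's stored vector $u$ the mean of $K$ copies of $\hat G(z_s)-\hat G(z_{s-1})$. Store $Q_{\delta^2}u$.
> 2. Let $u_s$ be the sum of the $n$ stored vectors. Set $\lambda_{s+1}=Q_{\delta^2}(\lambda_s-\delta u_s/\|u_s\|)$, with $0/0=0$.
>
> Return $\lambda_s$ for an index $s<S$ drawn uniformly in advance. Abort if a stored UL vector has norm above $\delta^{-2}$.

## 3 Comparison with Related Work

| Method | LL information kept | Stochastic | Deterministic |
|---|---|---|---|
| Ghadimi and Wang (2018) | none | $O(\epsilon^{-3})$ | $O(\epsilon^{-5/4})$ |
| BSGM (Grazzi et al., 2023) | none | $O(\epsilon^{-2})$ | $O(\epsilon^{-1}\log\frac1\epsilon)$ |
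| Arbel and Mairal (2022) | real vectors | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ |
| Khanduri et al. (2021), Yang et al. (2021) | real vectors | $\tilde O(\epsilon^{-3/2})$ | – |
| **This paper** | $b$ bits per coordinate | $\tilde\Theta(\epsilon^{-3/2}+4^{-b}\epsilon^{-2})$ | $\Theta(\epsilon^{-1}\max\{1,\frac12\log_2\frac1\epsilon-b\})$ |

*Table 1. Sample complexities. The last two stochastic entries assume smoothness of the samples.*

The same division appears for many tasks. The variance-reduced methods of Q. Hu et al. (2023) keep an LL iterate for every task. The multilevel method of Y. Hu et al. (2023) keeps none and has rate $\tilde O(\epsilon^{-2})$.

Lower bounds for nonconvex bilevel optimization include those of Dagréou et al. (2024), Ji (2025), Chen et al. (2025) and Gu et al. (2026). They do not restrict memory, so they apply equally with and without warm-start. Memory trade-offs are known for linear regression (Sharan et al., 2019) and nonsmooth convex optimization (Marsden et al., 2022), where the issue is linear versus quadratic memory in the dimension.

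Several of our tools come from earlier work.

- Randomly rotated chains for nonconvex lower bounds are due to Carmon et al. (2020) and Arjevani et al. (2023). The $\Omega(\epsilon^{-3/2})$ term is the latter's result, which we rederive in our model.
- Guessing the contents of memory and applying a product bound is a classical time–space argument (Borodin and Cook, 1982).
- The use of Wishart matrices against adaptive matrix–vector queries follows Braverman et al. (2020).
- Coding with side information goes back to Wyner and Ziv (1976). Davies et al. (2021) used coloured lattices for distributed mean estimation.
- The UL recursion is SPIDER (Fang et al., 2018). The anchor periods resemble those of nested variance reduction (Zhou et al., 2018), whose reference points are stored explicitly.

## 4 Assumptions and Preliminary Results

**Assumption A.** There are $q\in[1/2,1)$ and $L\ge1$ such that the following hold for every task and all $z=(w,\lambda)$ and $z'$.

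1. The maps $\hat\Phi,\hat E$ are continuously differentiable in $z$. They and their derivatives are unbiased, and $\|\partial_1\Phi(z)\|\le q$.
2. The quantities $\mathbb V[\hat\Phi(z)]$, $\mathbb E\|\partial\hat\Phi(z)\|^2$, $\mathbb E\|\nabla_1\hat E(z)\|^2$ and $\mathbb V[\nabla_2\hat E(z)]$ are at most $L^2$.
3. Both $\mathbb E\|\partial\hat\Phi(z)-\partial\hat\Phi(z')\|^2$ and $\mathbb E\|\nabla\hat E(z)-\nabla\hat E(z')\|^2$ are at most $L^2\|z-z'\|^2$.
4. We have $\|w(\lambda)\|\le L$ and $f_i(0)-\inf f_i\le L$.

Item 2 implies $\mathbb E\|\hat\Phi(z)-\hat\Phi(z')\|^2\le L^2\|z-z'\|^2$. A problem is *deterministic* if $\hat\Phi=\Phi$ and $\hat E=E$. Assumption A is in force through Section 6. The next four lemmas are proved in Appendix A.

**Lemma 2 (Hypergradient).** Let $g_h=\partial_2\Phi^\top(\partial_1\Phi^\top)^h\nabla_1E$ and $G=\nabla_2E+\sum_{h\ge0}g_h$.

1. The map $g_h$ is bounded by $Cq^h$ and is $C(h+1)q^h$-Lipschitz. The maps $G$, $w(\cdot)$ and $\nabla f_i=G(w(\cdot),\cdot)$ are $C$-Lipschitz.
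2. There is an estimator $\hat G$, computable at two points with $O(\log(1/\delta))$ calls, such that
$$\|\mathbb E\hat G(z)-G(z)\|\le\delta,\qquad \mathbb V[\hat G(z)]\le C,\qquad \mathbb E\|\hat G(z)-\hat G(z')\|^2\le C\|z-z'\|^2.$$

**Lemma 3 (Colouring).** The set $\mathcal N_\eta\subset\mathbb R^d$ has a colouring with at most $2^{\beta d}$ colours such that the following holds. If $a\in\mathcal N_\eta$ and $\|y-a\|\le2^\beta\eta/8$, then $a$ is the unique point of its colour nearest to $y$.

**Lemma 4 (Transport).** The inverse of $\mathcal T_{\lambda\to\lambda'}$ is $\mathcal T_{\lambda'\to\lambda}$, and $\|\mathcal T_{\lambda\to\lambda'}(a)-a\|\le\kappa L\|\lambda-\lambda'\|$. If $\|\lambda-\lambda'\|\le\rho$, both maps are $2$-Lipschitz.

**Lemma 5 (Solvers).** Solve and Move can be implemented with failure probability at most $\delta^3$ using, respectively,
$$O\big((1+\eta^{-2})\log(1/\delta)\big)\qquad\text{and}\qquad O\big((1+\|\lambda-\lambda'\|^2\eta^{-2})\log(1/\delta)\big)\quad\text{calls.}$$

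## 5 Convergence of RWS

**Theorem 6 (Tracking).** Suppose that $2^\beta\ge64\kappa\,8^J$ and $\|\lambda_{s+1}-\lambda_s\|\le2\delta$ for all $s$. As long as Solve and Move succeed, RWS recovers $w_{s-1}$ exactly and
$$\|w_s-w(\lambda_s)\|\le4\kappa\delta.$$
Its $S$ iterations use $O\big((\delta^{-3}+4^{-\beta}\delta^{-4})\log^7(1/\delta)\big)$ calls.

**Proof.** After iteration $s$, the point $\mu_l$ is the UL iterate with index $K_l\lfloor s/K_l\rfloor$. Hence
$$\|\mu_l-\mu_{l-1}\|\le2\delta K_{l-1}\le\rho. \tag{4}$$
We show by induction that after every iteration
$$\|a_0-w(\mu_0)\|\le\tfrac32\eta_0,\qquad \|a_l-\mathcal T_{\mu_{l-1}\to\mu_l}(a_{l-1})\|\le\tfrac32\eta_l\quad(1\le l\le J). \tag{5}$$

First, (5) implies the stated accuracy. The residual $w-\Phi(w,\lambda)$ is $2$-Lipschitz in $w$ and is preserved by (2). The residual of $a_J$ therefore has norm at most $3\sum_l\eta_l\le4\delta$, and contraction gives $\|a_J-w(\mu_J)\|\le4\kappa\delta$.

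At $s=0$, (5) holds by construction. Suppose that it holds after iteration $s-1$. In Step 1,
$$\|y-a_J\|\le2^\beta\eta_J/16+4\kappa\delta\le2^\beta\eta_J/8,$$
so $a_J$ is recovered by Lemma 3. In Step 2, Lemma 4 with (4) and (5) shows that the output of Move lies within
$$2\cdot\tfrac32\eta_l+\tfrac12\eta_l=\tfrac7{16}\eta_{l-1}$$
of the old $a_{l-1}$. Since $\mathcal N_{\eta_{l-1}}$ is $\eta_{l-1}$-separated, rounding returns that anchor exactly. The inequalities in (5) with index below $j$ are unchanged. The others hold by construction of the new anchors.

It remains to count calls. Level $l\ge1$ calls Move at most twice, and only when $K_l$ divides $s$. By (3) and (4), its average cost per iteration is
$$O\big(64^lK_{l-1}^2K_l^{-1}\log(1/\delta)\big)=O\big(64^lK\log(1/\delta)\big).$$
Level $0$ has average cost $O(\delta^{-2}K_0^{-1}\log(1/\delta))$. Decoding costs $O((1+64^J4^{-\beta}\delta^{-2})\log(1/\delta))$. Summing, with $K=\Theta(\delta^{-1})$ and $S=O(\delta^{-2})$, gives the claim. ∎

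## 6 Convergence of BRGM

Put $M_0=C_0m\log^2(1/\epsilon)$, where $C_0$ is a sufficiently large constant.

**Theorem 7 (Stochastic BRGM).** For every $\beta\ge0$ there is a method with at most $M_0+\beta nd$ bits that finds an $\epsilon$-stationary point with probability at least $2/3$, using
$$O\big((\epsilon^{-3/2}+4^{-\beta}\epsilon^{-2})\log^7(1/\epsilon)\big)\quad\text{calls.}$$

**Proof.** Suppose first that $2^\beta\ge64\kappa8^J$, and run Algorithm 2.

*Memory.* Each session knows its UL points in advance, so it has type (a). By a volume comparison, $\mathcal N_{\delta^2}\subset\mathbb R^m$ has at most $(1+2\delta^{-4})^m$ points of norm at most $\delta^{-2}$. The method stores $O(J)$ such points and $n$ colours of $\lceil\beta d\rceil$ bits. These fit in the stated memory.

*Estimation.* Ignore the abort rule for now. Let $\mathcal G$ be the event that every Solve and Move succeeds, so that $\mathbb P(\mathcal G^c)=O(SJ\delta^3)=o(1)$. Until a failure occurs, Theorem 6 gives $\|z_s-z_{s-1}\|\le C\delta$.

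Fix a task and let $\bar G=\mathbb E\hat G$. Because $z_{s-1}$ is recovered exactly, the updates telescope. Thus $u-\bar G(z_s)$ is the sum of at most $K$ rounding errors, each of norm at most $\delta^2$, and of the centred sampling errors since the last large batch.

Multiply each sampling error by the indicator that no failure preceded its samples. The results are martingale differences. The first has second moment at most $C/K^2$, and each later one at most $C\delta^2/K$. Lemma 2 and Theorem 6 now give
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|u-\nabla f_i(\lambda_s)\|^2\big]\le C\delta^2. \tag{6}$$

Smoothness and Assumption A(4) imply $\|\nabla f_i(0)\|\le C$. Since $\|\lambda_s\|\le2\delta S$, we have $\|\nabla f_i(\lambda_s)\|\le C/\delta$. By (6) and Chebyshev's inequality, the probability of an abort is $o(1)$.

*Descent.* For all vectors $g,u$ we have $\langle g,u/\|u\|\rangle\ge\|g\|-2\|u-g\|$. By smoothness,
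$$f(\lambda_{s+1})\le f(\lambda_s)-(\delta-\delta^2)\|\nabla f(\lambda_s)\|+2\delta\|u_s-\nabla f(\lambda_s)\|+C\delta^2.$$
Summing yields
$$\frac1S\sum_{s<S}\|\nabla f(\lambda_s)\|\le C\delta+\frac4S\sum_{s<S}\|u_s-\nabla f(\lambda_s)\|. \tag{7}$$
The output $\hat\lambda$ therefore satisfies $\mathbb E[\mathbf 1_{\mathcal G}\|\nabla f(\hat\lambda)\|]\le C\delta$. Taking $\delta=\sqrt\epsilon/(10C)$ and applying Markov's inequality proves correctness.

*Cost.* The estimators $\hat G$ use $O(SK\log(1/\delta))$ calls, and Theorem 6 bounds the rest.

If $2^\beta<64\kappa8^J$, store no colours, take $w_s=\mathrm{Solve}(\lambda_s,\delta)$, and use the large batch at every iteration. Then (6) and (7) still hold. The cost is $O(\delta^{-4}\log(1/\delta))$, which is within the claimed bound because $4^\beta=O(\log^6(1/\delta))$. ∎

In the deterministic case we must also avoid a logarithmic cost for the Neumann series. We do so by recomputing its late terms rarely.

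**Theorem 8 (Deterministic BRGM).** For deterministic problems, Theorem 7 holds with
$$O\big(\epsilon^{-1}\max\{1,\tfrac12\log_2(1/\epsilon)-\beta\}\big)\quad\text{calls.}$$

**Proof.** Keep the UL update of Algorithm 2. For each task, maintain $w_s\in\mathcal N_\delta$ with $\|w_s-w(\lambda_s)\|\le2\delta$. If $s=0$ or $\beta<5$, compute it from zero with $O(\log(1/\delta))$ fixed-point steps.

Otherwise, use the stored colour of $w_{s-1}$. Starting from zero, $O(\max\{1,\log_2(1/\delta)-\beta\})$ steps approximate $w(\lambda_{s-1})$ within $2^\beta\delta/16$. The result is within $2^\beta\delta/8$ of $w_{s-1}$, so Lemma 3 recovers that point. Then $O(1)$ steps at $\lambda_s$, followed by $Q_\delta$, give $w_s$.

Choose $H=O(\log(1/\delta))$ with $q^H\le\delta$, and a constant integer $h_0$ with $q^{h_0}\le1/4$. For each $h<H$, store a value of $g_h\in\mathbb R^m$ rounded by $Q_{\delta^2}$. Recompute it at $z_s$ whenever $2^{\lfloor h/h_0\rfloor}$ divides $s$. Let $u$ be $\nabla_2E(z_s)$ plus the stored terms.

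Term $h$ was computed at a point within $C\delta2^{h/h_0}$ of $z_s$. By Lemma 2,
$$\|u-\nabla f_i(\lambda_s)\|\le C\delta+H\delta^2+C\delta\sum_{h\ge0}(h+1)2^{-h/h_0}=O(\delta).$$
Correctness follows from (7).

The terms recomputed at any iteration form an initial segment, and $g_0,\dots,g_h$ can be computed with $h+2$ calls. Their total cost is at most
$$S+\sum_{h<H}\big\lceil S\,2^{-\lfloor h/h_0\rfloor}\big\rceil=O(S).$$
The $O(H)$ stored UL vectors fit in $M_0$ bits. ∎

## 7 Lower Bounds

The hard UL objective contains a chain of about $1/\epsilon$ hidden directions. A new direction is revealed only by a query within about $\sqrt\epsilon$ of an LL solution. We show that a method with little memory must pay for this accuracy again and again.

Throughout this section, $\delta=2\sqrt\epsilon$, $m\ge C\epsilon^{-1}\log(1/\epsilon)$ and $d\ge C\log(1/\epsilon)$. It suffices to consider methods that make at most $N\le\epsilon^{-2}$ calls.

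### 7.1 The Upper-level Objective

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Fix a smooth $\varphi\ge0$ that is supported in $[-2,2]$, is nondecreasing on $(-\infty,1]$, and has $\varphi'\ge2$ on $[-1,1]$. For $x\in\mathbb R^T$ put
$$\Sigma_j(x)=\sum_{l<j}\chi(x_l/4),\qquad B_j(x)=\varphi(x_j)\,\chi(\Sigma_j(x)).$$

At any $x$, every $B_j$ vanishes with all its derivatives, except possibly for the first $j$ with $x_j\le2$. The Hessian of $\Sigma_j$ is diagonal and bounded. Also $\|\nabla\Sigma_j\|^2=O(\Sigma_j)$, because the nonnegative function $\chi$ satisfies $(\chi')^2\le2\|\chi''\|_\infty\chi$. Only the region $\Sigma_j\le1$ matters. It follows that every sum of distinct $B_j$ has value, gradient and Hessian bounded by an absolute constant $C_1$.

Fix a smooth nondecreasing $\psi$ that vanishes on $(-\infty,1/2]$, is constant on $[5,\infty)$, and has $\psi'\ge C_1+5$ on $[1,4]$. Let $U\in\mathbb R^{m\times T}$ have uniformly random orthonormal columns $U_1,\dots,U_T$. Say that task $i$ *owns* the indices $j\equiv i\pmod n$. With $x=U^\top\lambda$, define
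$$\tilde E_i(y,\lambda)=\frac{\|\lambda\|^2}{2n}-\chi\Big(\frac{\|\lambda\|}R\Big)\Big[\frac1n\sum_{j=1}^T\psi(x_j)+\chi(\|y\|)\sum_{j\text{ owned by }i}B_j(x)\Big], \tag{8}$$
and let $\tilde f=\sum_i\tilde E_i(0,\cdot)$.

**Lemma 9.** There is an absolute constant $C_2$ such that the following hold for $R=C_2\sqrt T$.

1. The quantities $\|\nabla^2\tilde E_i\|$, $\|\nabla_1\tilde E_i\|$ and $(\tilde E_i(0,0)-\inf\tilde E_i)/(1+T/n)$ are bounded by absolute constants.
2. If $\|\nabla\tilde f(\lambda)\|<1$, then $\|\lambda\|\le R$ and $x_T\ge4$.

**Proof.** All constants in this proof are absolute. The bracket in (8) is nonnegative and has value $O(1+T/n)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. Its gradient in $y$ is $O(1)$. The cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. For every $R\ge\sqrt T$, this proves the first claim and gives $\|\nabla\tilde f(\lambda)-\lambda\|=O(\sqrt T)$.

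Choose $C_2$ so large that $\|\nabla\tilde f(\lambda)\|\ge1$ whenever $\|\lambda\|\ge R/2$. Suppose now that $\|\lambda\|<R/2$ and $x_T<4$. For the first $j$ with $x_j<4$, consider
$$\langle U_j,\nabla\tilde f(\lambda)\rangle=x_j-\psi'(x_j)-\frac{\partial}{\partial x_j}\sum_lB_l(x).$$
If $x_j\le1$, this is at most $x_j-\varphi'(x_j)\le-1$. Otherwise it is at most $4-(C_1+5)+C_1=-1$. ∎

Take $T=n\lceil\delta^{-2}\rceil$. Consider LL problems that depend on neither $\lambda$ nor $U$, with solutions $\theta_1,\dots,\theta_n$, and set
$$\hat E_i(w,\lambda)=E_i(w,\lambda)=\delta^2\tilde E_i\big((w-\theta_i)/\delta,\ \lambda/\delta\big). \tag{9}$$
By Lemma 9, the UL conditions in Assumption A hold once $L$ exceeds an absolute constant $L_0\ge2$. Moreover, $\nabla f(\lambda)=\delta\nabla\tilde f(\lambda/\delta)$.

A query to task $i$ *hits* that task if $\|w-\theta_i\|<\delta$. A session preceded by exactly $l$ productive sessions becomes *productive* when it first hits the owner of index $l+1$.

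**Lemma 10 (Progress).** The probability that a method returns an $\epsilon$-stationary point after fewer than $T$ productive sessions is at most $1/10$.

**Proof.** Divide all UL points by $\delta$. The *count* is the number of sessions that have become productive so far. A UL point is *chosen* when it is listed in a session of type (a), when it is queried in any other session, or when it is output. Call it *$l$-shallow* if $\|\lambda\|>R$ or $|x_j|\le1/2$ for all $j>l$.

Consider a truncated oracle. At each call it first updates the count, to $l$ say. It then answers after deleting from (8) all terms $\psi(x_j)$ and $B_j$ with $j>l$. We follow this run for at most $N$ calls and $2N+1$ chosen points.

Points chosen while the count is $l$ depend only on $U_1,\dots,U_l$ and on variables independent of $U$. Given these, each $U_j$ with $j>l$ is a uniform unit vector in a space of dimension at least $m-T$. A uniform unit vector in $\mathbb R^r$ has a given coordinate larger than $t$ in absolute value with probability at most $2e^{-rt^2/2}$. Hence, except with probability
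$$2(2N+1)T^2\exp\big(-(m-T)/(8R^2)\big)\le1/10,$$
every point chosen at count $l$ is $l$-shallow.

On this event the truncated and true answers agree. Indeed, at an $l$-shallow point, the only term of index above $l$ that can contribute is $B_{l+1}$. It contributes only if the query hits the owner of $l+1$. There are two cases.

- The session was not productive when the point was chosen. After such a hit the count is $l+1$, so the term is retained.
- The session was already productive. Then it has type (b), and its task owns $l$. As $n\ge2$, that task does not own $l+1$.

The two runs therefore coincide. If the final count is below $T$, Lemma 9 gives $\|\nabla f\|^2\ge\delta^2>\epsilon$ at the output. ∎

### 7.2 A Direct-sum Theorem

Consider a random LL problem that does not depend on $\lambda$, with solution $\theta$. Call a realization *admissible* if it satisfies the LL conditions of Assumption A with $q=1/2$ and $L=2$.

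**Definition 11.** The random problem is *$(k,p)$-hidden* if it is admissible with probability at least $1-2e^{-d/2}$, and there is a nonnegative function $Z$ of LL transcripts of at most $k$ calls such that:

1. $Z(\emptyset)\le p$, and $Z$ is a supermartingale under every querying strategy;
2. for every $a\in\mathbb R^d$, $\ \mathbb P(\text{admissible and }\|a-\theta\|<\delta\mid\text{transcript})\le Z$.

This property concerns a single LL solve and does not involve memory.

**Theorem 12 (Direct sum).** Let $L\ge L_0$, $b=M/(nd)$ and $1\le k\le1/\epsilon$. Suppose that a $(k,2^{-(b+1)d})$-hidden problem exists. If an $M$-bit method succeeds with probability at least $2/3$ on every problem (9) built from its admissible realizations, then $N\ge k/(4\epsilon)$.

**Proof.** Draw $U$ and the $n$ LL problems independently, and put $p=2^{-(b+1)d}$. Draw the oracle samples in advance, indexed by call number.

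Fix a string $\sigma\in\{0,1\}^M$ and an integer $t<N$. Launch the method at a session boundary with string $\sigma$ and call counter $t$. We claim that
$$\mathbb P(\text{all tasks are admissible and are hit in the next }k\text{ calls})\le(2k)^np^n. \tag{10}$$

The first hit of each task is one of the $2k$ queried triples. Fix one of the at most $(2k)^n$ ways to designate these triples. Modify the run so that, before its designated call, each task answers UL queries with $\chi(\|y\|)$ replaced by zero. If the designated triples are the first hits, the run is unchanged.

In the modified run, task $i$ is observed only through its LL transcript until its designated call. Let $Z_i$ be the function of Definition 11 applied to that transcript. At the designated call, add the whole $i$-th problem to the filtration. From then on, let $Z_i$ be the indicator that this problem is admissible and is hit by the designated triple.

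Condition on $U$ and the tape. Each answer involves only one task, so the unrevealed problems remain independent, each with the posterior determined by its own transcript. The two properties in Definition 11 then make $\prod_iZ_i$ a supermartingale. Its final expectation is at most $p^n$. Summing over designations proves (10).

In the actual run, the string at a session boundary depends on the problem. However, the continuation from that boundary coincides with one of the $N2^M$ fixed launches. Thus the probability that all tasks are admissible, and are all hit within $k$ calls of some boundary, is at most
$$N2^M(2k)^np^n=N(2k)^n2^{-nd}\le1/10.$$

All tasks are admissible with probability at least $9/10$, and the method then succeeds with probability at least $2/3$. By Lemma 10, there is a run with $T$ productive sessions in which no boundary is followed by hits on all tasks within $k$ calls.

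Divide these productive sessions into $T/n$ consecutive groups of $n$. Each group hits every task. More than $k$ calls therefore occur between the start of its first session and the end of its last. These time intervals are disjoint, so $N\ge kT/n\ge k/(4\epsilon)$. ∎

### 7.3 The Optimal Trade-off

**Lemma 13 (Hidden problems).**

1. There is a stochastic problem that is $(k,p)$-hidden with $p=(e(k+1)\delta^2)^{d/2}$.
2. If $d\ge8k+4$, there is a deterministic problem that is $(k,p)$-hidden with $p=C_3^{(4k+1)d}(2\delta)^{d-4k-2}$, where $C_3$ is an absolute constant.

The proof is in Appendix A.5. Both problems are strongly convex quadratics with condition number at most $3$. The lower bounds therefore also apply when the LL is required to be a minimization problem.

Let $N^\star(\epsilon,M)$ be the least call budget with which an $M$-bit method finds an $\epsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumption A. Define $N^\star_{\rm det}$ in the same way for deterministic problems.

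**Theorem 14 (Memory–sample trade-off).** Fix $n\ge1$, $q\in[1/2,1)$ and $L\ge L_0$. Let $m\ge C\epsilon^{-1}\log(1/\epsilon)$, $d\ge C\log(1/\epsilon)$ and $b=M/(nd)$. Then
$$N^\star(\epsilon,M)\ge c\big(\epsilon^{-3/2}+4^{-b}\epsilon^{-2}\big),\qquad N^\star_{\rm det}(\epsilon,M)\ge c\,\epsilon^{-1}\max\{1,\tfrac12\log_2(1/\epsilon)-b\}.$$
If also $d\ge M_0$ and $M\ge M_0$, the first bound is attained up to a factor $O(\log^7(1/\epsilon))$, and the second up to a constant factor.

**Proof.** Lemma 10 with $\Phi_i=0$ gives $N\ge T\ge1/(4\epsilon)$ in both settings. This covers the cases in which the choices of $k$ below are smaller than $1$.

In the stochastic setting, take $k+1=\lfloor4^{-b}/(4e\delta^2)\rfloor$. Lemma 13 gives $p\le2^{-(b+1)d}$, and Theorem 12 gives $N\ge c\,4^{-b}\epsilon^{-2}$.

In the deterministic setting, put $\ell=\log_2(1/(2\delta))=\frac12\log_2(1/\epsilon)-2$. For $k\le\ell$, our assumption on $d$ and Lemma 13 give
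$$\log_2p\le d\,\big(C_4(k+1)-\ell\big)$$
with an absolute constant $C_4\ge1$. Take $k+1=\lfloor(\ell-b-1)/C_4\rfloor$ and apply Theorem 12.

For the term $\epsilon^{-3/2}$ we follow Arjevani et al. (2023). Let $\Phi_i=0$ and $T=\lceil1/\delta\rceil$. Let $\hat E_i$ be $\delta$ times (8), with $\chi(\|y\|)$ replaced by $\xi/\delta^2$, where $\xi\sim\mathrm{Bernoulli}(\delta^2)$. Since $\mathbb E(\xi/\delta)^2=1$, Assumption A holds after enlarging $L_0$ if necessary. Also $f=\delta\tilde f$.

Repeat the proof of Lemma 10 without rescaling, now counting the calls with $\xi=1$. A term $B_j$ contributes only in such a call, so the truncated and true oracles again agree. The count reaches $T$ with probability at most $N\delta^2/T$. Hence $2/3\le1/10+N\delta^3$, and $N\ge c\epsilon^{-3/2}$.

For the upper bounds, apply Theorems 7 and 8 with $\beta=(M-M_0)/(nd)\ge b-1$. ∎

**Remark 15 (No warm-start).** A guarantee $\mathbb E\|\nabla f(\hat\lambda)\|^2\le\epsilon/3$ implies our success criterion. For $b=O(1)$, the lower bounds therefore match both rates of Grazzi et al. (2023, Section 6.2) in their dependence on $\epsilon$, including the deterministic logarithm.

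**Remark 16 (What to store).** Keeping the leading $b$ bits of the LL solution gives a starting error of order $2^{-b}$. On the stochastic problem of Lemma 13, take $k$ fixed-point steps with prescribed step sizes from distance $2^{-b}$. The mean squared error is at least
$$\min_\alpha\big\{\alpha^24^{-b}+(1-\alpha)^2/k\big\}=(4^b+k)^{-1}.$$
Such a warm-start subtracts $4^b$ from the cost of an LL solve. Keeping a residue divides that cost by about $4^b$.

## 8 Conclusions

In the worst case, memory proportional to the LL dimension is necessary both for the variance-reduced rate and for the optimal deterministic rate. Writing an LL solution to accuracy $\sqrt\epsilon$ takes about $\frac12\log_2(1/\epsilon)$ bits per coordinate. The optimal deterministic rate needs all but a constant number of them, while the optimal stochastic rate needs about half.

The bounds match when the LL dimension dominates the UL storage. We have not determined the optimal dependence on $n$ or $\kappa$, and a logarithmic gap remains in the stochastic case. The upper bounds count oracle calls, and the decoder of Lemma 3 is not computationally efficient.

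## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 2

The maps $\partial\Phi$ and $\nabla_1E$ are bounded by $L$ and are $L$-Lipschitz, and $\|\partial_1\Phi\|\le q$. Changing one factor at a time gives the bounds on $g_h$, and summing gives the bound on $G$. Contraction shows that $w(\cdot)$ is $\kappa L$-Lipschitz. Implicit differentiation gives $\nabla f_i(\lambda)=G(w(\lambda),\lambda)$.

Let $A_1,A_2,\dots$ be independent means of $\lceil2L^2/(1-q^2)\rceil$ samples of $\partial_1\hat\Phi(z)^\top$. With $\bar q^2=(1+q^2)/2<1$, we have $\mathbb E\|A_hv\|^2\le\bar q^2\|v\|^2$ for each fixed $v$. Using independent samples for the other factors, put
$$v_0=\nabla_1\hat E(z),\qquad v_h=A_hv_{h-1},\qquad \hat G(z)=\nabla_2\hat E(z)+\partial_2\hat\Phi(z)^\top\sum_{h<H}v_h.$$
The mean is $\nabla_2E+\sum_{h<H}g_h$, so $H=O(\log(1/\delta))$ gives the bias bound. The inequality $\|v_h\|_{L^2}\le L\bar q^h$ gives the variance bound. If $v'_h$ is computed at $z'$ with the same samples, then
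$$\|v_h-v_h'\|_{L^2}\le\bar q\,\|v_{h-1}-v'_{h-1}\|_{L^2}+L^2\bar q^{h-1}\|z-z'\|.$$
Thus $\sum_h\|v_h-v'_h\|_{L^2}\le C\|z-z'\|$. Together with Assumption A, this proves the last bound. ∎

### A.2 Proof of Lemma 3

By comparing volumes, a ball of radius $r=(2^\beta-1)\eta/2$ contains at most $(1+2r/\eta)^d=2^{\beta d}$ net points. Greedy colouring therefore separates all pairs at distance at most $r$ using at most $2^{\beta d}$ colours. Distinct points of equal colour are at distance at least $\max\{r,\eta\}\ge2^\beta\eta/3$. This exceeds twice $2^\beta\eta/8$. ∎

### A.3 Proof of Lemma 4

The inverse formula follows from (2). For $x=\mathcal T_{\lambda\to\lambda'}(a)$, the same equation gives $\|x-a\|\le q\|x-a\|+L\|\lambda-\lambda'\|$. The derivative of $x$ with respect to $a$ is
$$I+\big(I-\partial_1\Phi(x,\lambda')\big)^{-1}\big(\partial_1\Phi(x,\lambda')-\partial_1\Phi(a,\lambda)\big).$$
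Its norm is at most $1+\kappa L(1+\kappa L)\|\lambda-\lambda'\|$, which is at most $2$ when $\|\lambda-\lambda'\|\le\rho$. ∎

### A.4 Proof of Lemma 5

For Solve, take $\hat\Psi(x)=\hat\Phi(x,\lambda,\zeta)$, $x_0=0$ and $D=L$. For Move, take
$$\hat\Psi(x)=a+\hat\Phi(x,\lambda',\zeta)-\hat\Phi(a,\lambda,\zeta),\qquad x_0=a,\qquad D=C\|\lambda-\lambda'\|.$$
In both cases $\mathbb E\hat\Psi$ is a $q$-contraction whose fixed point $x^*$ is the target. By Assumption A and Lemma 4,
$$\|x_0-x^*\|\le D,\qquad \mathbb V[\hat\Psi(x)]\le2L^2\|x-x^*\|^2+D^2.$$

Iterate $x_{t+1}=x_t+\alpha_t(\hat\Psi(x_t)-x_t)$, with $\alpha_t=2\kappa/(t+t_0)$ and $t_0=6\kappa^2L^2$. The error $e_t=\mathbb E\|x_t-x^*\|^2$ satisfies
$$e_{t+1}\le\big((1-\alpha_t/\kappa)^2+2L^2\alpha_t^2\big)e_t+\alpha_t^2D^2\le(1-\alpha_t/\kappa)e_t+\alpha_t^2D^2.$$
Induction gives $e_t\le t_0D^2/(t+t_0)$. After $O(1+D^2/\eta^2)$ steps, the error is at most $\eta/3$ with probability at least $3/4$.

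Following Nemirovski and Yudin (1983), run $O(\log(1/\delta))$ independent copies. Return one that is within $2\eta/3$ of more than half of the copies, or any copy if none exists. With probability at least $1-\delta^3$, more than half of the copies are $\eta/3$-accurate. The returned point is then $\eta$-accurate. ∎

### A.5 Proof of Lemma 13

We use the bound $(2\pi e/r)^{r/2}$ on the volume of the unit ball in $\mathbb R^r$.

*Stochastic problem.* Let $\theta,\zeta\sim N(0,I/d)$ and $\hat\Phi(w,\lambda,\zeta)=\theta+\zeta$. The problem is admissible when $\|\theta\|\le2$, which has probability at least $1-e^{-d/2}$. After $t\le k$ calls, the posterior of $\theta$ is Gaussian with covariance $I/(d(t+1))$. Multiplying its maximal density by the volume of a ball of radius $\delta$ gives at most $p$. We may take $Z\equiv p$.

*Deterministic problem.* Let $X$ be a standard Gaussian $d\times100d$ matrix, and put
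$$W=XX^\top/(100d),\qquad \Phi(w,\lambda)=w-Ww+e_1,\qquad\theta=W^{-1}e_1.$$
With probability at least $1-2e^{-d/2}$, the singular values of $X$ lie in $[8\sqrt d,12\sqrt d]$ (Davidson and Szarek, 2001, Theorem II.13). The spectrum of $W$ then lies in $[1/2,3/2]$, and the problem is admissible.

A call reveals four products with $W$. Let $V$ be the span of the vectors multiplied so far, with $t=\dim V\le4k$. Let $w_V$ minimize $\|W^{1/2}(w-\theta)\|$ over $V$, and set $r_V=e_1-Ww_V$. This residual is determined by the transcript, is orthogonal to $V$, and satisfies
$$\|r_V\|\le\|W\|\operatorname{dist}(\theta,V). \tag{11}$$

We use the following fact (Muirhead, 1982, Theorem 3.2.10). Let $A$ be Wishart with identity scale and $\gamma$ degrees of freedom, let $x$ be a unit vector, and let $P$ project onto $x^\perp$. Then
$$\tau=x^\top Ax\sim\chi^2_\gamma,\qquad g=PAx/\sqrt\tau\sim N(0,I_{x^\perp}),$$
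and the Schur complement on $x^\perp$ is Wishart with $\gamma-1$ degrees of freedom. These three objects are independent.

Let $A$ be the Schur complement of $XX^\top$ on $V^\perp$. Given the transcript, learning $Wx$ for $x\perp V$ is equivalent to learning $Ax$. By induction, $A$ is conditionally Wishart with $100d-t$ degrees of freedom. When a unit vector $x\perp V$ is added to form $V'$, one step of Gaussian elimination gives
$$r_{V'}=Pr_V-\langle x,r_V\rangle\,g/\sqrt\tau.$$
Hence $r_{V'}/\|r_V\|$ has the conditional law of $Y=y+\alpha g/\sqrt\tau$, where $\|y\|^2+\alpha^2=1$, in dimension $r=d-t-1\ge d/2$.

We claim that $\mathbb P(\|Y\|\le s)\le(C_5s)^r$ for all $s>0$, with an absolute constant $C_5\ge4$. It is enough to consider $s\le1/4$.

- If $|\alpha|\ge1/2$, bounding the Gaussian density given $\tau$ yields $\mathbb E(4e\tau s^2/r)^{r/2}$. The claim follows from $\mathbb E\tau^{r/2}\le(102d)^{r/2}$.
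- If $|\alpha|<1/2$, the ball is at distance at least $1/2$ from $y$. At that distance, an isotropic Gaussian density of any variance is at most $(4r/(2\pi e))^{r/2}$. The probability is thus at most $(2s)^r$.

Put $h=d-4k-2\le r-1$. Integrating the tail bound gives
$$\mathbb E\|Y\|^{-h}\le C_5^h\,\frac r{r-h}\le C_3^d,\qquad C_3=2C_5.$$
Therefore
$$Z=C_3^{(4k+1-t)d}\big(2\delta/\|r_V\|\big)^h$$
is a supermartingale with initial value $p$.

Finally, fix $a$ and let $V'=V+\mathbb Ra$. If the problem is admissible and $\|a-\theta\|<\delta$, then (11) gives $\|r_{V'}\|\le2\delta$. By Markov's inequality, the conditional probability of this event is at most $C_3^d(2\delta/\|r_V\|)^h\le Z$. ∎

## References

- M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
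- A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.
- M. Dagréou, T. Moreau, S. Vaiter and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *AISTATS*, 2024.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.
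- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- R. Grazzi, M. Pontil and S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. *JMLR*, 2023.
- Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang and T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. *ICML*, 2023.
- Y. Hu, J. Wang, Y. Xie, A. Krause and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
- K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
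- P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*, 2021.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.
- J. Yang, K. Ji and Y. Liang. Provably faster algorithms for bilevel optimization. *NeurIPS*, 2021.
- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
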